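# The Cost of Frequent Dual Updates in Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods for network revenue management with unknown, nonparametric demand freeze the dual vector over long epochs, because a moving dual changes the non-concave objective that is being learned. We determine what it costs to let the dual move in every period, adaptively and arbitrarily. Against the best fixed price it costs nothing: with $N$ products and $T\ge N^2$ periods, the minimax Lagrangian regret is $\Theta(N\sqrt T)$, as for a frozen dual. The cost is paid in price changes. For fixed $N$ and at most $S$ changes in expectation, the minimax regret has order $T/S$ up to $S=T^{2/5}$, stays at $T^{3/5}$ up to $S=T^{3/5}$, and then falls as $T^{3/4}S^{-1/4}$. Square-root regret therefore requires $\Omega(T)$ price changes. One policy attains all these rates by damping the dual and randomizing demand balancing. We also find the minimax regret against the best response to each dual, and improve the best published regret bound for blind network revenue management from $\tilde O(N^{2.25}\sqrt T)$ to $O(N\sqrt T)$.

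## 1. Introduction

In price-based network revenue management (NRM), a seller offers $N$ products that draw on $M$ resources. In period $t$ she posts prices $p_t$, sees demand $y_t$ with mean $D(p_t)$, earns $\langle p_t,y_t\rangle$, and uses $Ay_t$ out of an initial inventory $\gamma T$. The problem is *blind* when $D$ is unknown (Besbes and Zeevi 2012). For nonparametric $D$, with revenue strongly concave in the demand rates, the regret bound has fallen from $\tilde O(N^{3.5}\sqrt T)$ (Miao and Wang 2021) to $\tilde O(N^{3.25}\sqrt T)$ (Miao and Wang 2024) and $\tilde O(N^{2.25}\sqrt T)$ (Chang et al. 2025).

A primal-dual method charges for resources through a vector $\lambda_t$ and lets a primal learner maximize
$$\mathcal L(\lambda_t,p)=\langle p,D(p)\rangle-\langle\lambda_t,AD(p)-\gamma\rangle .$$
In bandits with knapsacks, $\lambda_t$ is updated in every period (Badanidiyuru et al. 2018). Miao and Wang (2024, Section 1.1) give two reasons to avoid this here. First, frequent dual updates bring frequent price changes. Second, a nonparametric learner needs many periods on one objective, and adversarial bandit convex optimization is no remedy because $\mathcal L$ is not concave in $p$. They therefore update the dual only $O(\log T)$ times, and repair the resulting infeasibility by *demand balancing*.

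We ask whether these two obstacles are real, and if so, how large they are.

### 1.1 Two benchmarks for the primal learner

A primal learner may be asked to nearly maximize each $\mathcal L(\lambda_t,\cdot)$. Alternatively, it may be asked only to match the best fixed price in hindsight, which suffices for primal-dual analysis (Immorlica et al. 2022). For a frozen dual the two requirements coincide. For a moving dual we show that the first suffers a curse of dimensionality and the second does not.

The questions also make sense without inventory. With $A=I$, they describe a seller who learns demand while her unit costs fluctuate arbitrarily.

### 1.2 Two difficulties

The following discussion is only motivation. Gradient ascent on the current Lagrangian lacks concavity. The *average* of past Lagrangians is well behaved near its maximizer, but that maximizer can move too fast to be tracked accurately. We ascend a mixture that puts a small constant weight on the recent duals and the rest on their long-run average. The average supplies the missing curvature, and the recent duals compensate for the lag.

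Exploration is the second difficulty. Under a frozen dual, the first-order effects of posting $x+v$ and later $x-v$ cancel. Demand balancing relies on the same cancellation over time. A dual that reacts to the posted price destroys it. We instead cancel *within each period*, by pairing a probe with a distant partner price that is posted with small probability.

### 1.3 Summary of our contributions

**Frequent dual updates do not increase regret.** Our policy has regret $O(N\sqrt T)$ against every adaptive dual sequence (Theorem 1). This is optimal even for a constant dual (Proposition 1). With per-period dual updates it gives regret $O((N+\sqrt M)\sqrt T)$ for blind NRM, with no logarithmic factor and no rank condition on $A$ (Corollary 1).

**They do force frequent price changes.** Theorem 2 gives the whole trade-off between regret and price changes. With a frozen dual, $O(\log T)$ changes suffice for $\tilde O(\sqrt T)$ regret (Miao and Wang 2024). With known demand, $O(\sqrt T)$ changes suffice, by following the leader in blocks. With unknown demand and a moving dual, $O(\sqrt T)$ regret needs $\Omega(T)$ changes. It also needs randomization.

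**Best responses are expensive.** If the dual takes $K$ values, the minimax regret against best responses has order $\min\{\sqrt{KT},T^{(M+2)/(M+4)}\}$ for fixed $M\le N$ (Theorem 3).

### 1.4 Other related works

For smooth losses that are strongly convex in the decision itself, adversarial bandit regret of order $\sqrt T$ is due to Hazan and Levy (2014). Ito (2020) obtains $\tilde O(N\sqrt T)$ for interior optima. The lower bound is due to Shamir (2013), whose argument Proposition 1 adapts to pricing.

Ghai et al. (2022) and Barakat et al. (2026) study online losses that become convex after a change of variables. They impose a compatibility condition on that change of variables, which we do not need; we use strong concavity and observed duals instead. Fatkhullin et al. (2025) treat a fixed objective of this kind, and the descent step in Lemma 4 follows their approach.

Limited switching has been studied in full-information online convex optimization (Chen et al. 2020, Sherman and Koren 2021), where the rate $T/S$ for strongly convex losses is known. It has also been studied in blind NRM with finitely many prices (Simchi-Levi et al. 2019). To our knowledge, the other two regimes of Theorem 2 are new.

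The exponent in Theorem 3 appears in Chen and Gallego (2021) for one price and $M$ covariates on which demand depends. Here it arises although demand does not depend on the dual at all. Our gradient estimator is of simultaneous-perturbation type (Spall 1992). Skewed two-point perturbations were used for another purpose by Prashanth et al. (2017).

## 2. Problem Formulation and Assumptions

### 2.1 Admissible policies and regret

Prices lie in $P=[\underline p,\overline p]^N$, and duals lie in a known compact convex set $\Lambda\subset\mathbb R_+^M$. Norms are Euclidean or operator norms. Write $f(p)=\langle p,D(p)\rangle$ and $Q(\lambda)=\max_{p\in P}\mathcal L(\lambda,p)$, with maximizer $p^*_\lambda$.

Let $\mathcal F_t$ contain everything that has happened through period $t$. The dual $\lambda_t\in\Lambda$ is any $\mathcal F_{t-1}$-measurable vector. It may depend on $D$, on the policy and on the whole past, but not on the seller's coin flips in period $t$.

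An admissible policy chooses $p_t$ from its past observations and fresh randomness. It then observes $\lambda_t$ and $y_t$, where $y_t$ has conditional mean $D(p_t)$. We call the duals *announced* if $\lambda_t$ is seen before $p_t$ is chosen. The process is defined for all $t\ge1$, and inventory enters only in Corollary 1.

The *regret* and the *best-response regret* are
$$\mathrm{Reg}(T)=\max_{p\in P}\sum_{t\le T}\big[\mathcal L(\lambda_t,p)-\mathcal L(\lambda_t,p_t)\big],\qquad \mathrm{BR}(T)=\sum_{t\le T}\big[Q(\lambda_t)-\mathcal L(\lambda_t,p_t)\big].$$
A *price change* is a period $t\le T$ with $p_t\ne p_{t-1}$.

### 2.2 Assumptions

**Assumption 1 (demand curve).** $D$ is a bijection from $P$ onto a convex set. Its Jacobian $J_D$ is $L_D$-Lipschitz and has least singular value at least $\sigma_D>0$.

**Assumption 2 (revenue).** $\nabla f$ is $B_f$-Lipschitz, and $\phi(d)=\langle d,D^{-1}(d)\rangle$ is $\sigma_\phi$-strongly concave.

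These conditions come from Miao and Wang (2024). We make explicit the convexity of $D(P)$, which is needed to use concavity along segments. Revenue need not be concave in price.

**Assumption 3 (bounds).** Almost surely $0\le\langle p_t,y_t\rangle\le B_r$ and $\|y_t\|\le B_y$. Also $\|A\|\le B_A$, and $\|\lambda\|\le\bar\lambda$ on $\Lambda$.

If $\underline p>0$, one may take $B_y=B_r/\underline p$.

**Assumption 4 (interior best responses).** For every $\lambda\in\Lambda$, each coordinate of $p^*_\lambda$ is at least $\rho/\sqrt N$ away from $\underline p$ and $\overline p$.

This follows from Assumption 5 of Miao and Wang (2024). We do not assume that $M\le N$ or that $A$ has full row rank.

The constants in these assumptions are positive and known. We write $C_0$ for any quantity bounded by a polynomial in them and their reciprocals. We write $C$ if it may also depend polynomially on $1/\theta$, where $\theta$ is the damping weight of Section 4. Neither has any further dependence on $N$, $M$ or $T$.

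## 3. Properties of the Lagrangian

Set
$$\sigma=\sigma_\phi\sigma_D^2,\qquad L=B_f+\bar\lambda B_AL_D,\qquad B=B_r+\bar\lambda B_AB_y,\qquad R=4\sqrt{B/\sigma},$$
$$r=\frac{\sigma\sigma_D}{LL_D},\qquad a=\frac1\sigma\Big(2+\frac{2RL_D}{\sigma_D}+\frac{8L}{\sigma}\Big).$$
In this section fix $\lambda\in\Lambda$ and $p\in P$. Let $F=\mathcal L(\lambda,\cdot)$, $\Delta=Q(\lambda)-F(p)$ and $e=\|p-p^*_\lambda\|$. All proofs are in the supplementary material.

**Lemma 1.**

(a) $\nabla F$ is $L$-Lipschitz, $\|\nabla F(p)\|\le Le$, and $\frac\sigma2e^2\le\Delta\le\min\{\frac L2e^2,2B\}$. Hence $\sigma\le L$ and $P$ has diameter at most $R$.

(b) For each $s\in[0,1]$ there is $p'\in P$ with $F(p')\ge F(p)+s\Delta$ and $\|p'-p\|^2\le2s^2\Delta/\sigma$.

(c) If $e\le r$, then $\langle\nabla F(p),p_\lambda^*-p\rangle\ge\frac\sigma2e^2$.

(d) The map $\lambda\mapsto p_\lambda^*$ is $B_A/(\sigma_\phi\sigma_D)$-Lipschitz on $\mathbb R^M$.

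The usual analysis of online gradient ascent adds a squared distance to the reward of a fixed comparator (Zinkevich 2003). We will maximize this sum over the comparator. The next lemma shows that the maximizer is close to the current price when $e$ is small, so that the local inequality (c) suffices.

**Lemma 2.** The function $\psi(z)=F(z)+\|p-z\|^2/(2a)$ has a maximizer $z^\circ$ on $P$ that satisfies
$$\psi(z)\le\psi(z^\circ)-\tfrac\sigma4\|z-z^\circ\|^2\quad(z\in P),\qquad \|z^\circ-p\|\le\tfrac54e.$$
If $e\le r$, then also $\langle\nabla F(p),z^\circ-p\rangle\ge\frac\sigma4e^2$.

## 4. Algorithm Design and Theoretical Results

The policy takes one gradient step per epoch. Epoch $k$ consists of the $2mk$ periods that follow time $t_k=mk(k-1)$. The duals keep moving within an epoch. Table 1 lists the parameters.

| Parameter | Value | Role |
|---|---|---|
| $\theta$ | reciprocal of a sufficiently large integer $C_0$ | damping weight |
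| $k_0$ | $\theta^{-4}$ | first active epoch |
| $\nu$ | $N^2/\theta^2$ | probe directions per epoch |
| $m$ | any integer $m\ge\nu$ | trades regret for price changes |
| $q$ | $\nu/(2m)$ | probability of the partner price |

*Table 1. Summary of parameters. The conditions on $\theta$ are listed in Section EC.2.*

We write $\mathbb E_k$ for expectation given $\mathcal F_{t_k}$. Let $\bar\lambda_k$ be the average dual over the first $t_k$ periods, and let $\tilde\lambda_k$ be its average over epoch $k-1$. If $x_k$ is the iterate in epoch $k$, put $e_k=\|x_k-p^*_{\bar\lambda_k}\|$.

### 4.1 Gradient estimation and randomized balancing

> **Algorithm 1.** BalancedGrad$(x,\mu,k)$
>
> 1. Let $u=k^{-1/2}$. If $u\le\theta^2q$, set $(q_k,U)=(q,u/q)$. Otherwise set $(q_k,U)=(0,u)$.
> 2. Let $x'$ be the projection of $x$ onto $[\underline p+U/\sqrt N,\ \overline p-U/\sqrt N]^N$.
> 3. For $j=1,\dots,\nu$, draw $\zeta_j$ uniformly from $\{\pm N^{-1/2}\}^N$. For each sign $s=\pm1$, run $k$ periods, flipping a fresh coin in each:
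>    - With probability $1-q_k$, post the *probe* $x'+su\zeta_j$ and record $\langle p_t-A^\top\mu,y_t\rangle/(1-q_k)$.
>    - With probability $q_k$, post the *partner* $x'-\frac{1-q_k}{q_k}su\zeta_j$ and record $0$.
>
>    Let $Y_{j,s}$ be the average of these $k$ records.
> 4. Post $x$ for the remaining $2(m-\nu)k$ periods.
> 5. Return $\hat g=\frac1\nu\sum_j N\zeta_j(Y_{j,+}-Y_{j,-})/(2u)$.

When $q_k>0$, the expected price in every exploration period is $x'$, whatever the dual has learned about the probe. Yet the price seldom changes if $q$ is small. Observations at the partner are discarded, so its distance from $x'$ adds no finite-difference bias.

**Lemma 3.** Let $k\ge k_0$, and run Algorithm 1 in epoch $k$ with $\mathcal F_{t_k}$-measurable inputs $x_k\in P$ and $\mu_k\in\Lambda$. All posted prices lie in $P$, and the output $\hat g_k$ satisfies the following.

(a) $\|\mathbb E_k\hat g_k-\nabla_p\mathcal L(\mu_k,x_k)\|\le3Lk^{-1/2}+L\theta^2\min\{1,2e_k/\rho\}$.

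(b) $\mathbb E_k\|\hat g_k-\mathbb E_k\hat g_k\|^4\le C_0\theta^4$ and $\mathbb E_k\|\hat g_k\|^2\le C_0$.

(c) $\mathbb E_k\sum_{t\in\text{epoch }k}[\mathcal L(\lambda_t,x_k)-\mathcal L(\lambda_t,p_t)]\le Cm(1+\sqrt k\,e_k)$.

### 4.2 Primal optimization with a damped dual

> **Algorithm 2.** DampedPrimal$(m)$
>
> 1. Post an arbitrary $x_{k_0}\in P$ for the first $t_{k_0}$ periods.
> 2. For $k=k_0,k_0+1,\dots$:
>    - $\mu_k\gets(1-\theta)\bar\lambda_k+\theta\tilde\lambda_k$;
>    - $\hat g_k\gets$ BalancedGrad$(x_k,\mu_k,k)$;
>    - $x_{k+1}\gets\Pi_P(x_k+h_k\hat g_k)$, where $h_k=2a/(\theta k)$ and $\Pi_P$ is projection onto $P$.

We do not ask the iterate to converge to the best price in hindsight. It only has to stay within the constant radius $r$ of it.

**Lemma 4.** $\mathbb P(e_k>r)\le C/k$ for all $k\ge k_0$.

Let $F_k=\mathcal L(\bar\lambda_k,\cdot)$, $\ell_k=\mathcal L(\tilde\lambda_k,\cdot)$ and $w_k=2m(k-1)$. Since $\mathcal L$ is affine in $\lambda$, we have $t_kF_k=t_{k-1}F_{k-1}+w_k\ell_k$. Define the potential
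$$\Psi_k=t_{k-1}\max_{z\in P}\Big\{F_{k-1}(z)+\frac{\|x_k-z\|^2}{2a}\Big\}.$$

**Lemma 5.** For all $k\ge k_0$,
$$\mathbb E_k\Psi_{k+1}-\Psi_k-w_k\ell_k(x_k)\le-mke_k^2+Cm\big(1+k\mathbf 1\{e_k>r\}\big).$$

The tracking error enters with a *negative* sign. This is why the regret can be small even when tracking is poor.

## 5. Regret Analysis

### 5.1 Regret against a fixed price

**Theorem 1.** Under Assumptions 1–4, for every dual sequence and every stopping time $\tau\le T$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(\tau)\le C\sqrt{mT}.$$
Its expected number of price changes is at most
$$6\nu\sqrt{T/m}+8\nu^2Tm^{-2}\,\mathbf 1\{m^5\le N^8T\}.$$
In particular, $m=\nu$ gives $\mathbb E\,\mathrm{Reg}(\tau)\le CN\sqrt T$.

In outline, Lemmas 3–5 charge $O(m)$ to each of $O(\sqrt{T/m})$ epochs.

All our lower bounds use instances that satisfy Assumptions 1–4 with the same absolute constants. We call them *standard instances*; they are defined in Section EC.4. Below, $c>0$ is an absolute constant.

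**Proposition 1.** Let $\lambda_t\equiv0$. Every policy has $\mathbb E\,\mathrm{Reg}(T)\ge c\min\{T,N\sqrt T\}$ on some standard instance.

Now suppose that selling stops as soon as one resource is exhausted. Let $\lambda^*$ minimize $Q$ over $\mathbb R^M_+$. By weak duality, $TQ(\lambda^*)$ is at least the usual fluid benchmark (Gallego and van Ryzin 1997). The next result uses the two-learner reduction of Immorlica et al. (2022).

**Corollary 1.** Suppose that $\gamma_j\in[\gamma_{\min},\gamma_{\max}]$ with $\gamma_{\min}>0$, and that $\Lambda$ contains every $\lambda\ge0$ within distance $\rho'>0$ of $\lambda^*$. Run Algorithm 2 with $m=\nu$, and update the dual in every period by
$$\lambda_{t+1}=\Pi_\Lambda\big(\lambda_t+\eta(Ay_t-\gamma)\big),\qquad\eta=\frac{\bar\lambda}{(B_AB_y+\|\gamma\|)\sqrt T}.$$
The expected revenue is at least $TQ(\lambda^*)-C(N+\sqrt M)\sqrt T$, where $C$ also depends on $\rho'$, $\gamma_{\min}$ and $\gamma_{\max}$.

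Under Assumption 5 of Miao and Wang (2024), best responses have a constant margin from the boundary of $P$. By Lemma 1(d), a constant enlargement of their set $\Lambda$ then meets the condition of the corollary.

### 5.2 The number of price changes

For $1\le S\le T$, define
$$\mathcal R(T,S)=\begin{cases}T/S,&S\le T^{2/5},\\ T^{3/5},&T^{2/5}\le S\le T^{3/5},\\ T^{3/4}S^{-1/4},&S\ge T^{3/5}.\end{cases}$$

**Theorem 2.**

(a) For a suitable $m$, Algorithm 2 makes at most $S$ price changes in expectation and has $\mathbb E\,\mathrm{Reg}(T)\le C_N\mathcal R(T,S)$. Here $C_N$ may also depend on $N$.

(b) Let $N=M=1$, and let $T$ exceed an absolute constant. Suppose a policy makes at most $S$ price changes in expectation on every standard instance and dual sequence. Then $\mathbb E\,\mathrm{Reg}(T)\ge c\,\mathcal R(T,S)$ for one of them, even if the duals are announced.

(c) Let $N=M=1$, with duals not announced. Every deterministic policy has worst-case expected regret at least $cT^{3/5}$, however often it changes prices.

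The three regimes reflect how exploration is paid for. With $S\le T^{2/5}$, the loss comes from reacting slowly. On the plateau, it comes from the first-order cost of probes that the dual can anticipate. In our policy, a partner price rare enough for that budget would lie outside the price range. Beyond $S=T^{3/5}$, randomized balancing becomes affordable.

### 5.3 Regret against best responses

**Theorem 3.** Suppose the duals are announced and take at most $K\le T$ distinct values, with $K$ known. Some policy has
$$\mathbb E\,\mathrm{BR}(T)\le C\min\Big\{N\sqrt{KT},\ N^{\frac4{M+4}}\,T^{\frac{M+2}{M+4}}\Big\}.$$
Conversely, let $M\le N$. There is a fixed dual sequence with at most $K$ constant stretches such that every policy, on some standard instance, has
$$\mathbb E\,\mathrm{BR}(T)\ge c_N\min\Big\{\sqrt{KT},\ T^{\frac{M+2}{M+4}}\Big\},$$
where $c_N>0$ depends only on $N$.

Thus the second obstacle in the introduction is real for any method that needs a best response to each dual. Theorem 1 avoids it by never computing one.

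## 6. Conclusion

A nonparametric primal learner can face a new dual vector in every period with no increase in the order of its regret. To do so against all dual sequences, it must randomize and change prices in a constant fraction of the periods. This gives infrequent dual updates a precise justification, which is price stability.

Our lower bounds on price changes concern a learner that must handle every dual sequence. They do not restrict an NRM policy that chooses its own duals. Theorems 2 and 3 are tight in $T$, $S$ and $K$, but we have not determined their dependence on $N$. We have not optimized the constants or tested the policy numerically. Removing Assumption 4 is also open.

# Supplementary Material: Proofs

## EC.1 Proofs of results in Section 3

Since $D(P)$ is convex and $\|J_D^{-1}\|\le1/\sigma_D$, the map $D^{-1}$ is $1/\sigma_D$-Lipschitz. The function $F\circ D^{-1}$ is $\sigma_\phi$-strongly concave. Write $d=D(p)$ and $d^*=D(p_\lambda^*)$.

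**Proof of Lemma 1.** Smoothness follows from the definition of $L$, and $\nabla F(p_\lambda^*)=0$ by Assumption 4. Assumption 3 gives $|\langle p-A^\top\lambda,D(p)\rangle|\le B$. Strong concavity gives $\Delta\ge\frac{\sigma_\phi}2\|d-d^*\|^2\ge\frac\sigma2e^2$. These facts prove (a).

For (b), take $p'=D^{-1}((1-s)d+sd^*)$.

For (c), let $v=J_D(p)^{-1}(d^*-d)$. Strong concavity gives
$$\langle\nabla F(p),v\rangle\ge\Delta+\tfrac{\sigma_\phi}2\|d-d^*\|^2\ge\sigma e^2.$$
Taylor's formula gives $\|v-(p_\lambda^*-p)\|\le L_De^2/(2\sigma_D)$. Hence $\langle\nabla F(p),p_\lambda^*-p\rangle\ge\sigma e^2-LL_De^3/(2\sigma_D)$, which proves (c).

For (d), the maximizer of $\phi(d)-\langle\xi,d\rangle$ over a convex set is $1/\sigma_\phi$-Lipschitz in $\xi$. ∎

**Proof of Lemma 2.** At the point $D(z)$, the gradient of $d'\mapsto\frac12\|p-D^{-1}(d')\|^2$ equals $J_D(z)^{-\top}(z-p)$. It is Lipschitz in $d'$ with constant $\sigma_D^{-2}(1+RL_D/\sigma_D)\le a\sigma_\phi/2$. So $\psi\circ D^{-1}$ is $(\sigma_\phi/2)$-strongly concave, which gives the first inequality.

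Let $s=\|z^\circ-p_\lambda^*\|$. From $\psi(z^\circ)\ge\psi(p_\lambda^*)$ and Lemma 1(a),
$$\frac\sigma2s^2\le\frac{(e+s)^2-e^2}{2a}.$$
Thus $s\le2e/(a\sigma-1)\le\sigma e/(4L)\le e/4$, so $\|z^\circ-p\|\le\frac54e$. If $e\le r$, Lemma 1(a) and (c) give $\langle\nabla F(p),z^\circ-p\rangle\ge\frac\sigma2e^2-Les\ge\frac\sigma4e^2$. ∎

## EC.2 Proofs of results in Section 4

We choose $\theta\le1/4$ so that
$$\theta^2\le\frac\rho2,\qquad4aL\theta^3\le1,\qquad C_1\theta\le\frac{\sigma r^2}4,\qquad\frac{(1-\theta)\sigma}{4\theta}\ge2L+\frac{5L\theta}{2\rho}+2.\tag{1}$$
Here $C_1$ is the constant in the proof of Lemma 4. It does not depend on $\theta$.

We use Burkholder's inequality in the following form. A sum of $n$ martingale differences in a Euclidean space, each of $L^4$ norm at most $1$, has $L^4$ norm at most an absolute constant times $\sqrt n$.

**Proof of Lemma 3.** In both cases of Step 1, $u\le U\le\theta^2\le\rho/2$. Probes and partners differ from $x'$ by at most $U/\sqrt N$ in each coordinate, so they lie in $P$.

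Step 2 moves each coordinate by at most $U/\sqrt N$. A coordinate that it moves is at least $\rho/(2\sqrt N)$ away from the corresponding coordinate of $p^*_{\bar\lambda_k}$. Therefore
$$\|x'-x_k\|\le U\min\{1,2e_k/\rho\}.\tag{2}$$

*(a)* Let $G(p)=\langle p-A^\top\mu_k,D(p)\rangle$ and $V_j=N\zeta_j(Y_{j,+}-Y_{j,-})/(2u)$. Given the history before $\zeta_j$ is drawn, $V_j$ has mean $\bar g=\frac Nu\mathbb E[\zeta G(x'+u\zeta)]$. This mean is the same for all $j$. Define
$$\varphi(\zeta)=G(x'+u\zeta)-G(x')-u\langle\nabla G(x'),\zeta\rangle+\tfrac12Lu^2\|\zeta\|^2.$$
On the cube $[-N^{-1/2},N^{-1/2}]^N$, this function is convex and $\|\nabla\varphi\|\le2Lu^2$. Since $\|\zeta\|=1$ and $\mathbb E\zeta\zeta^\top=I/N$, we have $\bar g-\nabla G(x')=\frac Nu\mathbb E[\zeta\varphi(\zeta)]$.

Let $\zeta^i$ be $\zeta$ with coordinate $i$ flipped. Bessel's inequality, the Efron–Stein inequality and convexity give, in turn,
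$$N\|\mathbb E[\zeta\varphi]\|^2\le\operatorname{Var}\varphi\le\frac12\sum_i\mathbb E\big(\varphi(\zeta)-\varphi(\zeta^i)\big)_+^2\le\frac2N\mathbb E\|\nabla\varphi\|^2\le\frac{8L^2u^4}N.$$
So $\|\bar g-\nabla G(x')\|\le3Lu$. Together with (2), this proves (a).

*(b)* The difference $Y_{j,s}-G(x'+su\zeta_j)$ is an average of $k$ martingale differences bounded by $3B$. Its $L^4$ norm is therefore at most $C_0u$. Also $|G(x'+u\zeta_j)-G(x'-u\zeta_j)|\le2LRu$. Thus $V_j$ has $L^4$ norm at most $C_0N$.

Applying Burkholder's inequality over $j$ bounds the $L^4$ norm of $\hat g_k-\bar g$ by $C_0N/\sqrt\nu=C_0\theta$. The second claim follows because $\|\bar g\|\le LR+3L$.

*(c)* Only the $2\nu k=4qmk$ exploration periods contribute.

Suppose $q_k=q$. Given the past and $\zeta_j$, the dual $\lambda_t$ is fixed, $\mathbb Ep_t=x'$, and $\mathbb E\|p_t-x'\|^2\le u^2/q$. By smoothness and (2), the expected loss in one period is at most $Lu^2/(2q)+2LRue_k/(q\rho)$.

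Suppose $q_k=0$. Then $q<u/\theta^2$, and the loss in one period is at most $2LRu\le2LRu^2/(\theta^2q)$.

In both cases the total is at most $Cmk(u^2+ue_k)=Cm(1+\sqrt k\,e_k)$. ∎

**Proof of Lemma 4.** Let $\Delta_k=Q(\bar\lambda_k)-F_k(x_k)$ and $\omega_k=\hat g_k-\nabla F_k(x_k)$. We have $\|\nabla_p\mathcal L(\mu_k,x_k)-\nabla F_k(x_k)\|\le2\theta LR$. Hence Lemma 3 gives $\mathbb E_k\|\omega_k\|^4\le C_0\theta^4$.

Write $x=x_k$ and $h=h_k$. By (1), $Lh\le1/2$. Smoothness and Young's inequality then give, for $p\in P$,
$$|F_k(p)-F_k(x)-\langle\hat g_k,p-x\rangle|\le h\|\omega_k\|^2+\frac{\|p-x\|^2}{2h}.$$
The point $x_{k+1}$ maximizes $\langle\hat g_k,p-x\rangle-\|p-x\|^2/(2h)$ over $P$. Applying the last display at $x_{k+1}$ and at any $p'\in P$ yields
$$F_k(x_{k+1})\ge F_k(p')-\frac{\|p'-x\|^2}h-2h\|\omega_k\|^2.$$
Take $p'$ from Lemma 1(b) with $s=\sigma h/4$, and put $\alpha_k=\sigma h_k/8$. Then
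$$Q(\bar\lambda_k)-F_k(x_{k+1})\le(1-\alpha_k)\Delta_k+2h_k\|\omega_k\|^2.$$

The average $\bar\lambda_{k+1}$ gives weight $2/(k+1)$ to $\tilde\lambda_{k+1}$. By convexity of $Q$, passing from $\bar\lambda_k$ to $\bar\lambda_{k+1}$ increases the gap by at most $4B/k\le8B\theta\alpha_k$. Therefore
$$\Delta_{k+1}\le(1-\alpha_k)\Delta_k+\alpha_kZ_k,\qquad Z_k=16\|\omega_k\|^2/\sigma+8B\theta.$$
Here $\mathbb E_kZ_k\le C_1\theta\le\sigma r^2/4$ and $\mathbb E_kZ_k^2\le C_0$.

Define $W_{k_0}=\Delta_{k_0}\le2B$ and $W_{k+1}=(1-\alpha_k)W_k+\alpha_k(Z_k-\mathbb E_kZ_k)$. By induction, $\Delta_k\le W_k+\sigma r^2/4$. Since $2/k\le\alpha_k\le\min\{1,C/k\}$,
$$\mathbb EW_{k+1}^2\le(1-2/k)\,\mathbb EW_k^2+C/k^2.$$
A second induction gives $\mathbb EW_k^2\le C/k$. Finally, $e_k>r$ implies $\Delta_k>\sigma r^2/2$ and hence $W_k>\sigma r^2/4$. Markov's inequality completes the proof. ∎

**Proof of Lemma 5.** Let $z_k$ maximize $\psi_k(z)=F_k(z)+\|x_k-z\|^2/(2a)$. It is $\mathcal F_{t_k}$-measurable. For $z\in P$,
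$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+2h_k\langle\hat g_k,x_k-z\rangle+h_k^2\|\hat g_k\|^2.$$
By Lemma 2 and $a\sigma\ge2$,
$$\psi_k(z)+\frac{h_k}a\langle\hat g_k,z_k-z\rangle\le\psi_k(z_k)+\frac{h_k^2\|\hat g_k\|^2}{2a}.$$
Since $t_kh_k/a=w_k/\theta$ and $t_kh_k^2/a\le Cm$, these two inequalities give
$$\Psi_{k+1}\le t_k\psi_k(z_k)+\frac{w_k}\theta\langle\hat g_k,x_k-z_k\rangle+Cm\|\hat g_k\|^2.$$
The identity $t_kF_k=t_{k-1}F_{k-1}+w_k\ell_k$ gives
$$t_k\psi_k(z_k)\le\Psi_k+w_k\Big[\ell_k(z_k)+\frac{\|x_k-z_k\|^2}{2a}\Big].$$

Write $\mathbb E_k\hat g_k=(1-\theta)\nabla F_k(x_k)+\theta\nabla\ell_k(x_k)+b_k$. By smoothness of $\ell_k$ and $1/a\le L$, the left side of the lemma is at most $w_k\Gamma_k+Cm$, where
$$\Gamma_k=L\|z_k-x_k\|^2-\frac{1-\theta}\theta\langle\nabla F_k(x_k),z_k-x_k\rangle+\frac1\theta\|b_k\|\,\|z_k-x_k\|.$$

If $e_k\le r$, then Lemma 2, Lemma 3(a) and (1) give
$$\Gamma_k\le\Big(2L-\frac{(1-\theta)\sigma}{4\theta}+\frac{5L\theta}{2\rho}\Big)e_k^2+\frac{Ce_k}{\sqrt k}\le-2e_k^2+\frac{Ce_k}{\sqrt k}\le-e_k^2+\frac Ck.$$
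If $e_k>r$, then $\Gamma_k\le-e_k^2+C$, because $e_k\le R$. The lemma follows from $mk\le w_k\le2mk$. ∎

## EC.3 Proofs of the upper bounds in Section 5

**Proof of Theorem 1.** If $T\le t_{k_0}$, the price never changes and the regret is at most $2BT\le C\sqrt{mT}$. So assume $T>t_{k_0}$, and define
$$\Theta_k=\Psi_k+w_k\ell_k(x_k)-\sum_{t\le t_k}\mathcal L(\lambda_t,p_t).$$
Then $\Theta_{k_0}\le Cm$ and $\mathrm{Reg}(t_k)\le\Theta_k+2Bw_k$. Moreover,
$$\Theta_{k+1}-\Theta_k=\big[\Psi_{k+1}-\Psi_k-w_k\ell_k(x_k)\big]+\sum_{t\in\text{epoch }k}\big[\mathcal L(\lambda_t,x_{k+1})-\mathcal L(\lambda_t,p_t)\big].$$
Replacing $x_{k+1}$ by $x_k$ in the sum changes it by at most $2mk\cdot LRh_k\|\hat g_k\|\le Cm\|\hat g_k\|$. Lemmas 3 and 5 therefore give
$$\mathbb E_k\Theta_{k+1}-\Theta_k\le-mke_k^2+Cm\big(1+\sqrt k\,e_k+k\mathbf 1\{e_k>r\}\big)\le Cm\big(1+k\mathbf 1\{e_k>r\}\big).$$
The last expression is nonnegative, and its mean is at most $Cm$ by Lemma 4.

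Let $k^*=\min\{k\ge k_0:t_k\ge\tau\}$. Then $\{k^*>k\}\in\mathcal F_{t_k}$ and $k^*\le2\sqrt{T/m}$. Summing the increments gives $\mathbb E\Theta_{k^*}\le C\sqrt{mT}$. Also,
$$\mathrm{Reg}(\tau)\le\mathrm{Reg}(t_{k^*})+2B\max\{t_{k_0},w_{k^*}\}\le\Theta_{k^*}+C\sqrt{mT}.$$
This proves the regret bound.

Epoch $k$ has at most $2\nu+1$ scheduled price changes, and each partner period adds at most two. Its expected count is thus at most $3\nu+4\nu kq_k$. We have $q_k>0$ only if $k\ge4m^2/N^4$. Summing over $k\le2\sqrt{T/m}$ gives the stated bound. ∎

**Proof of Corollary 1.** Let $\tau$ be the first period in which some resource is exhausted, or $T$ if there is none. Continue the process fictitiously after $\tau$. Put $Z=\sum_{t\le\tau}(Ay_t-\gamma)$ and $\mathrm{Rev}=\mathbb E\sum_{t\le\tau}\langle p_t,y_t\rangle$. Let $Q^*=Q(\lambda^*)\le Q(0)\le B_r$.

The standard bound for projected online gradient ascent (Zinkevich 2003) gives, on every path,
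$$\max_{\lambda\in\Lambda}\langle\lambda,Z\rangle-\sum_{t\le\tau}\langle\lambda_t,Ay_t-\gamma\rangle\le3\bar\lambda(B_AB_y+\|\gamma\|)\sqrt T.$$
Also $\max_p\sum_{t\le\tau}\mathcal L(\lambda_t,p)\ge\tau Q^*$ and $\mathcal L(\lambda^*,p_t)\le Q^*$. With $\mathcal E=C(N+\sqrt M)\sqrt T$, Theorem 1 and optional stopping yield
$$Q^*\mathbb E\tau+\mathbb E\max_{\lambda\in\Lambda}\langle\lambda,Z\rangle-\mathcal E\ \le\ \mathrm{Rev}\ \le\ Q^*\mathbb E\tau+\mathbb E\langle\lambda^*,Z\rangle.\tag{3}$$
Hence $\mathbb E\max_{\lambda\in\Lambda}\langle\lambda-\lambda^*,Z\rangle\le\mathcal E$.

If $\tau<T$, some coordinate satisfies $Z_j\ge\gamma_{\min}(T-\tau)$. Increasing that coordinate of $\lambda^*$ by $\rho'$ shows that $\mathbb E(T-\tau)\le\mathcal E/(\rho'\gamma_{\min})$. Taking instead $\lambda=(1-s)\lambda^*$ with $s=\min\{1,\rho'/\bar\lambda\}$ shows that $\mathbb E\langle\lambda^*,Z\rangle\ge-\mathcal E/s$.

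Substituting both bounds into the left inequality of (3) proves the claim. Discarding the revenue of period $\tau$ costs at most $B_r$. ∎

**Proof of Theorem 2(a).** Let $C_2\ge\nu$ be sufficiently large in terms of $N$ and $\theta$, and apply Theorem 1.

- If $S\le T^{2/5}$, take $m=\lceil C_2T/S^2\rceil$. Then $m^5>N^8T$, so the expected number of changes is at most $6\nu S/\sqrt{C_2}\le S$. The regret is $O(T/S)$.
- If $T^{2/5}<S<T^{3/5}$, use the same choice with $T^{2/5}$ in place of $S$.
- If $S\ge T^{3/5}$, take $m=\lceil C_2\sqrt{T/S}\rceil$. The expected number of changes is at most $6\nu\sqrt{T/C_2}+8\nu^2S/C_2^2\le S$. The regret is $O(T^{3/4}S^{-1/4})$. ∎

**Proof of the upper bound in Theorem 3.** For each distinct dual value, run a separate copy of Algorithm 2 with $m=\nu$, in the periods when that value is announced. Replace a copy by a fresh one after it has run for $n=\lceil T/K\rceil$ periods. At most $2K$ copies are used.

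Each copy faces a constant dual, so its regret and its best-response regret coincide. By Theorem 1, their expectation is at most $CN\sqrt n$. The total is at most $CN\sqrt{KT}$.

For the second bound, let $\varepsilon=3(N^2/T)^{1/(M+4)}$. If $\varepsilon>1$, the trivial bound $2BT$ suffices. Otherwise round each $\lambda_t$ to a point $\lambda_t'$ of an $\varepsilon\bar\lambda$-net of $\Lambda$ with at most $(3/\varepsilon)^M$ points. Run the preceding policy on the rounded duals. Lemma 1(a) and (d) give
$$Q(\lambda_t)-\mathcal L(\lambda_t,p_t)\le\frac{2L}\sigma\big[Q(\lambda_t')-\mathcal L(\lambda_t',p_t)\big]+C\varepsilon^2.$$
The total is at most $CN\sqrt{T(3/\varepsilon)^M}+CT\varepsilon^2$, which is the claimed bound. ∎

## EC.4 Proofs of the lower bounds in Section 5

### Standard instances

Let $v=N^{-1/2}(1,\dots,1)$ and $c_*=1/100$. For $M\le N$, set
$$P=\Big[\frac3{4\sqrt N},\frac5{4\sqrt N}\Big]^N,\qquad A=[I_M\ \ 0],\qquad\Lambda=\Big[0,\frac1{4\sqrt N}\Big]^M.$$
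Let $b:P\to\mathbb R$ be smooth, with $|b|\le c_*$, $\|\nabla b\|_\infty\le c_*/\sqrt N$ and $\|\nabla^2b\|\le c_*$. We require $b$ to be affine or to vanish near the boundary of $P$. The standard instance defined by $b$ is
$$D(p)=2v-p+b(p)v,\qquad y_t=2v-p_t+\tfrac12X_tv,$$
where $X_t\in\{\pm1\}$ has conditional mean $2b(p_t)$. Put $z_\lambda=v+A^\top\lambda/2$. Up to a term that does not depend on $p$,
$$\mathcal L(\lambda,p)=-\|p-z_\lambda\|^2+\kappa_\lambda(p)b(p),\qquad\kappa_\lambda(p)=\langle p-A^\top\lambda,v\rangle\in[\tfrac12,\tfrac54].\tag{4}$$

The assumptions hold with absolute constants, as follows.

1. The Jacobian $-I+v\nabla b^\top$ is within $c_*$ of $-I$ and is $c_*$-Lipschitz. In particular, $D$ is injective. If $b$ is affine, $D(P)$ is convex. Otherwise extend $b$ by zero. Then $p\mapsto p-b(p)v$ is a bijection of $\mathbb R^N$ that fixes every point outside $P$, so $D(P)=2v-P$.
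2. We have $\|\nabla^2f\|\le3$. The Hessian of $\phi$ is $J_D^{-1}+J_D^{-\top}$ plus a term of norm at most $2c_*/(1-c_*)^3$. Hence $\nabla^2\phi\preceq-I$.
3. Demand is nonnegative, $\|y_t\|\le2$, and $\langle p_t,y_t\rangle\le3$.
4. The partial derivatives of $\kappa_\lambda b$ are at most $9c_*/(4\sqrt N)$ in absolute value. By (4), $\|p_\lambda^*-z_\lambda\|_\infty\le9c_*/(8\sqrt N)$. So Assumption 4 holds with $\rho=1/10$.

### Two testing inequalities

Consider two instances $b,b'$ for which the duals are the same function of the observed history. The chain rule and the $\chi^2$ bound for Bernoulli laws give
$$\mathrm{KL}(\mathbb P_b,\mathbb P_{b'})\le5\,\mathbb E_b\sum_{t\le T}\big(b(p_t)-b'(p_t)\big)^2.\tag{5}$$

We also use Assouad's bound, which follows from Pinsker's and Jensen's inequalities. Let laws $\mathbb P_s$ be indexed by sign vectors $s$, and let $s^i$ be $s$ with coordinate $i$ flipped. Suppose the average of $\mathrm{KL}(\mathbb P_s,\mathbb P_{s^i})$ over $(s,i)$ is at most $1/2$. Then, for any real statistics $W_i$, the average of $\mathbb P_s(s_iW_i\le0)$ is at least $1/4$.

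### Bumps

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $\varepsilon\le1/(16\sqrt N)$ and a center $z=z_\lambda$, define
$$\beta_z(p)=c_0\varepsilon\,(p_1-z_1)\,\chi(\|p-z\|/\varepsilon),\qquad\delta=c_0\varepsilon/4.$$
Choose the absolute constant $c_0\le1/2$ so small that any signed sum of such bumps, with centers at least $2\varepsilon$ apart, defines a standard instance.

Let $s=\pm1$, and obtain $p$ from $z$ by adding $s\delta$ to the first coordinate. Then $s\beta_z(p)=4\delta^2$. Hence, for every $\lambda'\in\Lambda$,
$$-\|p-z\|^2+s\kappa_{\lambda'}(p)\beta_z(p)\ge\delta^2.\tag{6}$$

### Proof of Proposition 1

Let $x=p-v$ and $\varepsilon=c_*\min\{1,N^2/T\}^{1/4}$. For $s\in\{\pm1\}^N$, take $b_s(p)=\varepsilon\langle s,x\rangle/\sqrt N$.

Here $|b_s|\le\varepsilon/4$ and $\kappa_0\in[\frac34,\frac54]$. The first-order condition in (4) shows that the maximizer $x^*$ satisfies $s_ix_i^*\sqrt N/\varepsilon\in[\frac14,\frac34]$ for every $i$. Since $\nabla^2f\preceq-I$, the loss in period $t$ is at least $\frac12\|x_t-x^*\|^2$.

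We are done if some $s$ has expected regret above $T\varepsilon^2$. Otherwise $\mathbb E_s\sum_t\|x_t\|^2\le6T\varepsilon^2$ for all $s$. By (5), the average divergence is then at most $120T\varepsilon^4/N^2\le1/2$.

Each pair $(t,i)$ with $s_ix_{t,i}\le0$ costs at least $\varepsilon^2/(32N)$. By Assouad's bound, the average regret is at least $T\varepsilon^2/128$. ∎

### Proof of Theorem 2(b) and (c)

Here $N=M=1$. Let $z=17/16$ and $x_t=p_t-z$. We use duals $\lambda_t=\frac18-\xi_t$ with $|\xi_t|\le\frac18$. If $b(z)=0$, then (4) gives
$$\mathcal L(\lambda_t,z+x)-\mathcal L(\lambda_t,z)=-x^2-\xi_tx+\kappa_{\lambda_t}(z+x)\,b(z+x).\tag{7}$$
A *run* is a maximal interval of constant price. Let $n$ be the number of runs. In part (b), $\mathbb En\le2S$. Both dual rules used for (b) are known functions of past prices, so announcing the duals gives the seller nothing.

**Step 1: $S\le T^{2/5}$.** Take $b=0$ and $\xi_1=0$, and let $\Xi_t=\sum_{i\le t}\xi_i$. The comparator $x=-\Xi_T/(2T)$ gives
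$$\mathrm{Reg}(T)\ge\sum_t\xi_tx_t+\frac{\Xi_T^2}{4T}.$$
When a run begins in period $t$, set $\xi=\pm\frac18$ with the sign of $x_t+\Xi_t/(2T)$. Use this value from period $t+1$ through the first period of the next run, or through $T$.

Consider such a segment, of length $h$. The price is $x_t$ except possibly in its last period, where the difference costs at most $1/16$. The segment therefore adds at least
$$h\xi\Big(x_t+\frac{\Xi_t}{2T}\Big)+\frac{h^2\xi^2}{4T}-\frac1{16}\ \ge\ \frac{h^2}{256T}-\frac1{16}$$
to the bound. The $n$ segments have total length $T-1$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{(T-1)^2}{512\,TS}-\frac S8.$$
This is at least $cT/S$ for large $T$.

**Step 2: a dual rule that penalizes long probes.** It remains to treat $S\ge T^{3/5}$, because the case $S=T^{3/5}$ covers the plateau. Set
$$H=\lceil\sqrt{T/S}\rceil,\qquad\varepsilon=c_1(ST)^{-1/8},$$
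with a small absolute constant $c_1\le1/16$. Then $H\varepsilon\le2c_1T^{3/8}S^{-5/8}\le1/4$.

Let $\tilde x_t$ be $x_t$ clipped to $[-\varepsilon,\varepsilon]$. Put $\xi_1=0$. If period $t$ is the $i$-th period of its run, put
$$\xi_{t+1}=\tfrac12\min\{i,H\}\,\tilde x_t.$$
Define $W=\sum_t(x_t^2+\xi_tx_t)$.

Consider a run of length $h$ at $x$. In its first period, use $x^2+\xi x\ge\frac12x^2-\frac12\xi^2$, and charge $\frac12\xi^2$ to the preceding run. After this adjustment, its $i$-th period contributes at least $\frac12\min\{i,H\}\tilde x^2$ for every $i\le h$. These contributions sum to at least $\frac14h\min\{h,H\}\tilde x^2$. The next run charges it at most $\frac18\min\{h,H\}^2\tilde x^2$. Hence
$$W\ge\frac18\sum_{\text{runs}}h\min\{h,H\}\,\tilde x^2\ge0.$$
Separating the runs shorter than $H$ from the others gives
$$\sum_t\tilde x_t^2\le nH\varepsilon^2+\frac{8W}H.\tag{8}$$

**Step 3: testing.** Use the two instances $b=s\beta_z$ with $s=\pm1$. Let $V=\sum_t\kappa_{\lambda_t}(p_t)\beta_z(p_t)$, so that $|V|\le T\varepsilon^2$. Compare with $x=s\delta$ when $s\Xi_T\le0$, and with $x=0$ otherwise. By (6) and (7), on instance $s$,
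$$\mathrm{Reg}(T)\ge W+G_s,\qquad G_s=-sV+T\delta^2\,\mathbf 1\{s\Xi_T\le0\}.$$

If $\mathbb E_+W>2T\varepsilon^2$, the expected regret for $s=+1$ is at least $T\varepsilon^2$. Otherwise, combine $|\beta_z(p_t)|\le c_0\varepsilon|\tilde x_t|$ with (5) and (8):
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le20c_0^2\varepsilon^4\Big(2SH+\frac{16T}H\Big)\le400c_0^2c_1^4.$$
On every history, $G_++G_-\ge T\delta^2$ and $|G_s|\le2T\varepsilon^2$. For small enough $c_1$, Pinsker's inequality gives
$$\mathbb E_+G_++\mathbb E_-G_-\ge T\delta^2-4T\varepsilon^2\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge T\delta^2/2.$$
Since $W\ge0$, one of the two instances has expected regret at least $T\delta^2/4$. In either case the regret is at least $cT^{3/4}S^{-1/4}$. This proves (b).

**Step 4: deterministic policies.** Now $x_t$ is a function of the observed past, so $\xi_t=\frac18\operatorname{sign}(x_t)$ is admissible. Then $W\ge\frac18\sum_t|x_t|$, and (8) is replaced by $\sum_t\tilde x_t^2\le8\varepsilon W$.

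Repeat Step 3 with $\varepsilon=c_1T^{-1/5}$. The divergence is at most $320c_0^2c_1^5$, so the regret is at least $cT^{3/5}$. This proves (c). ∎

### Proof of the lower bound in Theorem 3

Let
$$K'=\big\lfloor\min\{K,T^{M/(M+4)}\}\big\rfloor,\qquad\varepsilon=\frac{(K'/T)^{1/4}}{16\sqrt N}.$$
Then $\varepsilon\le K'^{-1/M}/(16\sqrt N)$. So $\Lambda$ contains $K'$ points $\lambda^i$ at mutual distance at least $4\varepsilon$. Their centers $z^i=z_{\lambda^i}$ are at least $2\varepsilon$ apart.

Hold each $\lambda^i$ for $\lfloor T/K'\rfloor$ periods, and keep the last one until $T$. For $s\in\{\pm1\}^{K'}$, take $b_s=\sum_is_i\beta_{z^i}$. At most one bump is nonzero at any price. Hence (5) bounds the average divergence by $20c_0^2\varepsilon^4T/K'\le1/2$.

Suppose that $\lambda_t=\lambda^i$ and $s_i(p_{t,1}-z^i_1)\le0$. Then the right side of (4) is at most $0$ at $p_t$:

- If $\|p_t-z^i\|<\varepsilon$, then $b_s(p_t)\le0$.
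- Otherwise the value is at most $-\varepsilon^2+\frac54c_0\varepsilon^2\le0$.

By (6), its maximum is at least $\delta^2$. Assouad's bound now shows that the average of $\mathbb E_s\mathrm{BR}(T)$ is at least
$$\tfrac14K'\lfloor T/K'\rfloor\,\delta^2\ \ge\ T\delta^2/8\ \ge\ c_N\sqrt{K'T}.$$
This is the claimed bound. ∎
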